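\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}

\title{Escape from nondegenerate saddle points under degenerate random perturbations of the gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the gradient flow of a smooth Morse function with compact sublevel sets, perturbed by a noise of size $\eps$ whose coefficients are smooth but may have any rank. We also treat stochastic gradient descent (SGD) on a finite sum of smooth losses, with step size $\eps^2$. From a point on the stable manifold of a saddle, the escape time is either of larger order than $\ln\eps^{-1}$, or equal to $\kappa\ln\eps^{-1}-\kappa'\ln\ln\eps^{-1}$ plus a term that converges in law. For a start at the saddle we compute $\kappa$ from Taylor coefficients. We then give a necessary and sufficient condition on the noise for the process, stopped if it leaves a fixed sublevel set, to approach a local minimizer in mean time $\cO(\ln\eps^{-1})$ uniformly in the starting point. Finally, we show that the usual diffusion approximation of SGD can predict an exponentially long escape time when the true one is logarithmic.
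\end{abstract}

\section{Introduction}

\subsection{Setup and the main results}

Let $F:\R^n\to\R$ be a $C^\infty$ Morse function with compact sublevel sets, and let $S^t$ be the flow of $-\nabla F$. By a \emph{saddle} we mean any critical point that is not a local minimum. We consider two random perturbations of $S^t$. The first is the It\^o diffusion
\begin{equation}\label{eq:sde}
dY^\eps_t=-\nabla F(Y^\eps_t)\,dt+\eps\sum_{i=1}^d\sigma_i(Y^\eps_t)\,dW^i_t ,
\end{equation}
where $\sigma_1,\dots,\sigma_d$ are arbitrary $C^\infty$ vector fields. The second is SGD for a sum $F=\frac1d\sum_{i=1}^d f_i$ of $C^\infty$ losses:
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\beta\nabla f_{i_{k+1}}(x_k),\qquad \eps=\sqrt\beta,\qquad Y^\eps_t=x_{\lfloor t/\beta\rfloor}.
\end{equation}
The indices $i_k$ are independent and uniform on $\{1,\dots,d\}$. Mini-batches are covered by letting $i$ run over the batches. For \eqref{eq:sgd} we put $\sigma_i=(\nabla F-\nabla f_i)/\sqrt d$, so that \eqref{eq:sde} is its usual diffusion approximation. Throughout, $L=\ln\eps^{-1}$.

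Fix a regular value $H$ of $F$. Let $\cM$ be a union of small closed balls, containing no saddle, around the local minimizers in $\{F<H\}$. We are interested in
\begin{equation}\label{eq:T}
T^\eps=\inf\{t\ge0:\ Y^\eps_t\in\cM\ \text{ or }\ F(Y^\eps_t)\ge H\}.
\end{equation}
The second condition spares us assumptions at infinity.

Yang, Hu and Li \cite{YHL} bound the mean time that \eqref{eq:sde} needs to get past $k$ saddles by $(k/\gamma_1+o(1))L$, when the Hessian at each saddle has an eigenvalue at most $-\gamma_1$. They assume that the flow is $C^2$-linearizable at the saddles and that the noise is uniformly elliptic. The second assumption excludes much of the intended application. The covariance of a stochastic gradient has rank less than the number of data points, so it is singular everywhere in an overparametrized model. We determine which noises give fast convergence, and how long the escape from a saddle takes.

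\paragraph{Main Result.}
\textit{The following hold for both \eqref{eq:sde} and \eqref{eq:sgd}. Let $O$ be a saddle, let $\lambda_j$ be the eigenvalues of $-\nabla^2F(O)$, and let $\tau^\eps$ be the exit time from a small ball around $O$.}
\begin{enumerate}
\item[(a)] \textit{From any fixed point of the local stable manifold, either $\tau^\eps/L\to\infty$ in probability, or there are constants $\kappa>0$, $\kappa'\ge0$ such that $\tau^\eps-\kappa L+\kappa'\ln L$ and the exit point converge jointly in law (Theorem \ref{thm:limit}).}
\item[(b)] \textit{For a start at $O$ one has $\kappa=\min_{\lambda_j>0}\nu_j/\lambda_j$, where $\nu_j\in\{1,2,\dots,\infty\}$ is the order at which the noise excites the $j$-th direction, as defined in Section \ref{sec:order} (Theorem \ref{thm:formula}).}
\item[(c)] \textit{Let $\kappa_O$ be the same expression evaluated at the saddle shifted by the noise. If $O$ has index one, or if no nonempty sum of eigenvalues (repetitions allowed) vanishes, then $\sup_x\E_x\tau^\eps/L\to\kappa_O$ (Theorem \ref{thm:worst}).}
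\item[(d)] \textit{With no condition on the eigenvalues, $\sup_x\E_xT^\eps=\cO(L)$ if and only if $\kappa_O<\infty$ at every saddle in $\{F<H\}$ (Theorem \ref{thm:global}).}
\end{enumerate}

For the diffusion with analytic coefficients we also show that $\kappa_O=\infty$ forces $\sup_x\E_x\tau^\eps\ge e^{c/\eps^2}$. For a chain of saddles, and for the worst starting point at a saddle not covered by (c), we prove upper and lower bounds of order $L$ but do not identify the constant.

\subsection{The order of excitation}\label{sec:order}

To each model we attach vector fields $X_0,\dots,X_d$ that depend smoothly on $\eps$. For the diffusion they are the fields of its Stratonovich form:
\[
X_0=-\nabla F-\frac{\eps^2}2\sum_i(\sigma_i\cdot\nabla)\sigma_i,\qquad X_i=\eps\sigma_i .
\]
For SGD, backward error analysis \cite[Chapter IX]{HLW} and Borel's lemma give smooth fields
\begin{equation}\label{eq:modified}
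g_i=-\nabla f_i-\frac\beta2\nabla^2f_i\nabla f_i+\cO(\beta^2)
\end{equation}
whose time-$\beta$ flows agree with $y\mapsto y-\beta\nabla f_i(y)$ to all orders in $\beta$, locally uniformly in $y$. With $\beta=\eps^2$ we put
\[
X_0=\frac1d\sum_ig_i,\qquad X_i=\frac{\eps}{\sqrt d}\,(g_i-X_0).
\]
In both cases $X_0=-\nabla F+\cO(\eps^2)$ and $X_i=\eps\sigma_i+\cO(\eps^3)$ for $i\ge1$.

Take a saddle $O$ as the origin, with orthonormal coordinates such that
\[
A=-\nabla^2F(O)=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
\lambda_1\ge\dots\ge\lambda_p>0>\lambda_{p+1}\ge\dots\ge\lambda_n .
\]
The \emph{shifted saddle} $O_\eps$ is the zero of $X_0$ near $O$; it satisfies $O_\eps=\cO(\eps^2)$. Let $\cR=\R[[\eps,y]]$ be the ring of formal power series, $\fm$ its maximal ideal, and $\cR_N=\cR/\fm^N$. The $X_i$ act on $\cR$ and $\cR_N$ as derivations that annihilate $\eps$.

The spectral projections of $X_0$ on the finite-dimensional spaces $\cR_N$ are compatible as $N$ varies, so they act on $\cR$. For each $j$ fix a series equal to $y_j$ modulo $\fm^2$, and let $u_j$ be its spectral component for the eigenvalue $\lambda_j$. Then $u_j=y_j$ modulo $\fm^2$, so $(\eps,u)$ are formal coordinates. By the Leibniz rule, the \emph{monomial} $\eps^lu^\alpha$ is a generalized eigenvector of $X_0$ in each $\cR_N$, with eigenvalue $\alpha\cdot\lambda$. We call $\alpha\cdot\lambda$ its \emph{rate}. The series $X_0u_j$ consists of monomials of rate $\lambda_j\ne0$, so it vanishes at $u=0$. Hence the formal curve $u=0$ is the Taylor series of $O_\eps$.

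A \emph{word} is a composition $D=X_{i_1}\cdots X_{i_r}$, where $r\ge0$ and the indices lie in $\{0,\dots,d\}$.

\begin{definition}\label{def:order}
Let $x_\eps$ be a smooth curve with $x_0=O$. The order of $\varphi\in\cR$ along this curve is
\[
\nu(\varphi)=\min_D\ \operatorname{ord}_\eps\,(D\varphi)(\eps,x_\eps)\in\{0,1,\dots,\infty\},
\]
where $D$ runs over all words and $\operatorname{ord}_\eps$ is the order of vanishing at $\eps=0$. We write $\nu_j=\nu(u_j)$. For the curve $x_\eps=O_\eps$ we put
\[
\kappa_O=\min_{j\le p}\ \nu_j/\lambda_j .
\]
\end{definition}

Roughly, $\nu_j$ counts how many times the noise must act before $u_j$ moves. We have $\nu_j\ge1$, $\nu(D\varphi)\ge\nu(\varphi)$, and by the Leibniz rule
\begin{equation}\label{eq:leibniz}
\nu(\varphi\psi)\ge\nu(\varphi)+\nu(\psi).
\end{equation}
For elliptic noise all $\nu_j$ equal $1$, and $\kappa_O=1/\lambda_1$. In general the minimum need not be attained in the direction of most negative curvature. The condition $\kappa_O<\infty$ is weaker than H\"ormander's condition at $O$: one Lie bracket with an unstable component is enough (Lemma \ref{lem:algebra}).

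\subsection{Earlier work and the method}

For elliptic noise, the asymptotics $\tau^\eps\sim L/\lambda_1$ and the exit along the most unstable directions are due to Kifer \cite{Kifer}. Limit laws were obtained by Day \cite{Day} and Bakhtin \cite{B08}. Chains of saddles were treated by Bakhtin \cite{B11} and, for resonant saddles in the plane, by Almada Monter and Bakhtin \cite{AB}. Bakhtin and Pajor-Gyulai \cite{BP} found a $\ln L$ correction caused by a Jordan block; here $A$ is symmetric and the correction has a different source. For a class of hypoelliptic diffusions, Bedrossian, Blumenthal, Callis and Liss \cite[Section 2.2]{BBCL} prove an exit estimate on the logarithmic scale, without identifying the constant.

Our proofs use the expansion of the process in powers of $\eps$, which is classical on bounded time intervals \cite[Chapter 2]{FW}. We control the growth of all its coefficients and use it almost until the exit. For uniform bounds we let the dynamics act linearly on $\cR_N$, as in Carleman linearization, and apply a version of the Furstenberg--Kifer theorem \cite{FK} on random matrix products. Definition \ref{def:order} is modelled on the nonholonomic order of sub-Riemannian geometry \cite{Bel}. We use neither a linearizing conjugacy nor transition densities, and this lets us include SGD.

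\subsection{Relation with statistical machine learning}

The classical results on the avoidance of saddles assume that the noise has a component along an unstable direction \cite{Pem,BD}. So does the correlated negative curvature condition of \cite{DKLH}. In our terms this is the case $\nu_j=1$.

When this fails, the discreteness of the algorithm can matter. The approximation of \eqref{eq:sgd} by \eqref{eq:sde} is valid on bounded time intervals \cite{LTE,HLLL}, and \cite{YHL} leaves open whether it also describes escape times. Theorem \ref{thm:compare} shows that, for a start at the saddle, the two models have the same value of $\min(\kappa,3/\lambda_1)$, and that the number $3$ cannot be increased. It gives two instances of SGD with the same loss and the same gradient covariance. They need about $\frac32\beta^{-1}\ln\beta^{-1}$ and $2\beta^{-1}\ln\beta^{-1}$ steps to leave a saddle, while their common diffusion approximation needs mean time at least $e^{c/\beta}$. The Stratonovich equation built from the fields \eqref{eq:modified} always gives the correct limit in Theorem \ref{thm:limit}. Modified fields have been used before to study the implicit bias of SGD \cite{SDBD}.

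\medskip
Section 2 proves the limit theorem at one saddle. Section 3 computes the constant and treats the worst starting point. Section 4 contains examples. Section 5 deals with finitely many saddles.

\section{The exit time and the exit path at one saddle}

Let $O=0$ be a saddle with unstable manifold $W^u$. Let $G$ be a sufficiently small open ball centred at $O$, and let $\tau^\eps$ be the exit time from $G$. The orbits in $W^u\setminus\{O\}$ cross $\partial G$ transversally when they first reach it. A \emph{starting curve} is a smooth curve $x_\eps$, possibly constant, such that $S^tx_0\to O$ as $t\to\infty$.

Formally equivalent hyperbolic vector fields are smoothly equivalent \cite{Chen}. Apply this to the Poincar\'e--Dulac normal form on $W^u$. We obtain smooth coordinates, tangent to the identity at $O$, in which the local unstable manifold is an open part of $\R^p\times\{0\}$ and the flow on it is
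\begin{equation}\label{eq:normal}
(\bar S^tz)_j=e^{\lambda_jt}\sum_{l\ge0}t^l\,p_{jl}(z),\qquad p_{j0}(z)=z_j .
\end{equation}
The sum is finite, and the polynomial $p_{jl}$ contains only terms $z^\alpha$ with $\alpha\cdot\lambda=\lambda_j$. By following the flow we identify all of $W^u$ with $\R^p$, and $S^t|_{W^u}$ with $\bar S^t$.

A \emph{Wiener polynomial} of degree at most $m$ is an element of the sum of the Wiener chaoses of orders $0,\dots,m$. By the Carbery--Wright inequality \cite{CW}, a nonzero one satisfies
\begin{equation}\label{eq:CW}
\Prob\big(|P|\le\alpha\,\E|P|\big)\le C_m\,\alpha^{1/m},\qquad\alpha>0 .
\end{equation}
In particular it is almost surely nonzero, and $\E\ln|P|\ge\ln\E|P|-C'_m$.

\begin{theorem}\label{thm:limit}
Let $Y^\eps$ be given by \eqref{eq:sde} or \eqref{eq:sgd}, with $Y^\eps_0=x_\eps$ a starting curve. Then one of the following holds.

(i) For every $C$, $\sup_{t\le CL}|Y^\eps_t-S^tx_0|\to0$ in probability. In this case we put $\kappa=\infty$.

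(ii) There are a number $\kappa=m/\lambda_j$, with $m\ge1$ an integer and $j\le p$, a number $\kappa'\ge0$, and random points $b^\eps\in W^u$ with the following properties. The points $b^\eps$ converge in law to a point $b$ with $b\ne O$ almost surely. With $\theta=\kappa L-\kappa'\ln L$, for every $K$,
\begin{equation}\label{eq:path}
\sup_{0\le t\le\theta+K}\big|Y^\eps_t-S^tx_0-S^{t-\theta}b^\eps\big|\to0\quad\text{in probability.}
\end{equation}
Each coordinate $b_j$ is a Wiener polynomial of degree at most $\kappa\lambda_j$, and it vanishes unless $\kappa\lambda_j$ is an integer.

If the forward orbit of $x_0$ lies in $G$, then $\tau^\eps/L\to\kappa$ in probability, and in case (ii) the pair $(\tau^\eps-\theta,Y^\eps_{\tau^\eps})$ converges in law. The numbers $\kappa,\kappa'$ and the law of $b$ are the same as for the Stratonovich equation with the fields $X_0,\dots,X_d$.
\end{theorem}

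We first write both models as one equation with two different driving paths. We then study the Taylor coefficients of its solution in three lemmas. The proof of the theorem comes at the end of the section.

\subsection{A common equation}

All our statements concern the process before it leaves a fixed large ball. We may therefore cut off the fields so that they have compact support. Consider
\begin{equation}\label{eq:common}
dY=X_0(\eta,Y)\,dt+\sum_{i=1}^dX_i(\eta,Y)\circ dw^i ,
\end{equation}
where a free parameter $\eta$ replaces $\eps$ in the fields. For $\eta=\eps$ and $w=W$ this is the diffusion.

For SGD, let $w^\beta$ be the piecewise linear path whose increment on $[(k-1)\beta,k\beta]$ is $\sqrt\beta\,\xi_k$, where
\[
\xi^i_k=\sqrt d\,\big(\mathbf 1_{\{i_k=i\}}-1/d\big)+\omega_k/\sqrt d
\]
and the $\omega_k$ are independent auxiliary signs. The vectors $\xi_k$ are bounded, centred and have identity covariance. Since $\sum_{i\ge1}X_i=0$, equation \eqref{eq:common} with $\eta=\eps$ and $w=w^\beta$ reads $\dot Y=g_{i_k}(Y)$ on the $k$-th interval. Each step has Lipschitz constant $1+\cO(\beta)$ and differs from the SGD step by less than any power of $\beta$. Hence, for every $C$, this solution stays within $\cO(\beta)$ of \eqref{eq:sgd} up to time $CL$, uniformly in the starting point. On such intervals we work with \eqref{eq:common}.

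By a \emph{driver} we mean $W$, a walk $w^\beta$, or a \emph{hybrid}. A hybrid follows $w^\beta$ up to a fixed grid time and has independent Brownian increments afterwards. The \emph{grid} is $h\mathbb N$, where $h=1$ for $W$ and $h=\beta\lceil1/\beta\rceil\in[1,2]$ otherwise. Let $\Phi_{s,t}(\eta,y)$ be the flow of \eqref{eq:common}, for $|\eta|\le1$. Note that $\Phi_{s,t}(0,\cdot)=S^{t-s}$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] For fixed $K$ and $N$, the supremum over $t\in[s,s+K]$ of the $C^N$ norm of $(\eta,y)\mapsto\Phi_{s,t}(\eta,y)-y$ has moments of all orders. They are bounded uniformly in the driver and in $s$, where $s\in\beta\mathbb N$ for walks and hybrids.
\item[(F2)] Any finite family of derivatives of $\Phi_{0,t}$ at a given point, driven by $w^\beta$, converges in law as $\beta\to0$ to the same family driven by $W$, locally uniformly in $t$.
\item[(F3)] The value of this family at time $t$ for a piecewise linear path lies in the support of its law for $W$.
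\end{enumerate}
Indeed, such derivatives solve a non-explosive system of the form \eqref{eq:common}. For any such system, with fields $V_i$, one step of the walk is
\[
z\mapsto z+\sqrt\beta\sum_i\xi^iV_i+\beta\Big(V_0+\tfrac12\sum_{i,l}\xi^i\xi^l(V_i\cdot\nabla)V_l\Big)+\cO(\beta^{3/2}),
\]
and this expansion may be differentiated in $z$. So (F1) follows from the Burkholder, Gronwall and Sobolev inequalities, as in \cite[Chapter 4]{Kun}. Fact (F2) is the convergence theorem for Markov chains \cite[Section 11.2]{SVbook}, and (F3) is the support theorem \cite{SV}, both after localization.

By (F1), for every $C$ the following event has probability tending to one:
\begin{equation}\label{eq:good}
\|\Phi_{s,s+r}(\eps,\cdot)-S^r\|_{C^1}\le\eps^{1/2}\quad\text{for all grid times }s\le CL\text{ and all }r\le h .
\end{equation}

\subsection{The Taylor coefficients}

For the rest of this section we use the coordinates of \eqref{eq:normal}, extended to a diffeomorphism of $\R^n$ that is the identity away from $O$. Put
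\[
a_m(t)=\frac1{m!}\frac{d^m}{d\eta^m}\Big|_{\eta=0}\Phi_{0,t}(\eta,x_\eta).
\]
Then $a_0(t)=S^tx_0=\cO(e^{-\gamma t})$, where $\gamma>0$ is smaller than all $|\lambda_j|$. For $l\ge1$ give the components of $a_l$ the \emph{weight} $l$. For a grid time $t$, $0\le r\le h$ and $m\ge1$, the chain rule gives
\begin{equation}\label{eq:rec}
a_m(t+r)=DS^r(a_0(t))\,a_m(t)+Q_m+R_m .
\end{equation}
Here $Q_m$ and $R_m$ are polynomials in $a_1(t),\dots,a_{m-1}(t)$. The polynomial $Q_m$ is homogeneous of weight $m$, and its coefficients are derivatives of $S^r$ at $a_0(t)$. The polynomial $R_m$ collects the terms in which $\Phi_{t,t+r}$ is differentiated in $\eta$. Its coefficients are random and controlled by (F1), and \emph{its weight is at most $m-1$}.

For the driver $W$, $a_m(t)$ is a Wiener polynomial of degree at most $m$. This follows by induction from variation of constants, since every stochastic integral in \eqref{eq:common} carries a factor $\eta$.

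The next lemma transfers cancellations from Brownian motion to the walk.

\begin{lemma}\label{lem:transfer}
Fix $m$ and a hybrid that switches at time $s$. There is a constant $C$ such that, for every $t\ge s$ and every polynomial $q$ of weight at most $m$, the second moment of $q(a_1(t),\dots,a_m(t))$ for the hybrid is at most $C$ times its second moment for $W$.
\end{lemma}

\begin{proof}
Let $\mathbf a(t)$ be the vector of all products of components of $a_1(t),\dots,a_m(t)$ of weight at most $m$, including $1$. By the chain rule $\mathbf a(t)=M_{s,t}\mathbf a(s)$. The matrix $M_{s,t}$ depends only on the increments after time $s$, so it has the same law for both drivers and is independent of $\mathbf a(s)$. Let $\Sigma$ and $\Sigma'$ be the matrices $\E\,\mathbf a(s)\mathbf a(s)^T$ for $W$ and for the hybrid. By (F3), $\ker\Sigma\subset\ker\Sigma'$, so $\Sigma'\le C\Sigma$ for some $C$. Viewing $q$ as a vector of coefficients, the two moments are $\E\,q^TM_{s,t}\Sigma'M_{s,t}^Tq$ and $\E\,q^TM_{s,t}\Sigma M_{s,t}^Tq$.
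\end{proof}

We write $a\lesssim e^{\alpha t}$ if for each $q<\infty$ there is $C$ with $\|a(t)\|_{L^q}\le C(1+t)^Ce^{\alpha t}$. The bounds of this kind below need only be proved on the grid, because \eqref{eq:rec} extends them to all $t$. For the driver $W$ define
\begin{equation}\label{eq:rho}
\chi_m=\limsup_{t\to\infty}\frac1t\ln\|a_m(t)\|_{L^2},\qquad \rho=\max\Big(0,\ \sup_{m\ge1}\frac{\chi_m}m\Big).
\end{equation}
The constant in Theorem \ref{thm:limit} will be $\kappa=1/\rho$.

\begin{lemma}\label{lem:growth}
(i) If $\rho>0$, then $m\rho=\chi_m=\lambda_j$ for some $m\ge1$ and $j\le p$.

(ii) If $\rho'\ge\rho$ and $\rho'>0$, then $a_m\lesssim e^{m\rho't}$ for every $m$, uniformly in the driver.
\end{lemma}

\begin{proof}
Suppose that $\Delta(t+h)=e^{hA}\Delta(t)+g(t)$ on the grid, with $\Delta(0)\lesssim1$ and $g\lesssim e^{\alpha t}$. Then
\begin{equation}\label{eq:voc}
\Delta(t)-\sum_{\lambda>\alpha}e^{\lambda t}Z_\lambda\lesssim e^{\alpha t}.
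\end{equation}
The sum runs over the distinct eigenvalues of $A$, and $Z_\lambda$ is the projection of $\Delta(0)+\sum_ke^{-\lambda(k+1)h}g(kh)$ onto the $\lambda$-eigenspace. This is variation of constants in each eigenspace.

Now fix any $\rho'>0$ and a driver for which $a_l\lesssim e^{l\rho't}$ for all $l<m$. Then $Q_m+R_m\lesssim e^{m\rho't}$, and \eqref{eq:rec} gives $a_m\lesssim e^{\alpha t}$ for some $\alpha$. If $\alpha>m\rho'$, move the term $(DS^h(a_0)-e^{hA})a_m$ into the forcing, and apply \eqref{eq:voc} with the exponent $\max(m\rho',\alpha-\gamma)$. Either some $Z_\lambda$ is nonzero, or the bound on $a_m$ improves to this exponent. After finitely many repetitions we reach the following alternative:
\begin{itemize}
\item[(A)] $a_m\lesssim e^{m\rho't}$, with constants that depend on the driver only through the bounds for $l<m$; or
\item[(B)] for some eigenvalue $\lambda>m\rho'$, $e^{-\lambda t}a_m(t)$ has a nonzero limit in $L^2$ along the grid.
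\end{itemize}

(i) Take the driver $W$. For $\rho'=\lambda_1$, case (B) never occurs, so $\rho\le\lambda_1$. The numbers $\lambda_j/m$ accumulate only at $0$. Choose $\rho'\in(0,\rho)$ such that none of them lies in $(\rho',\rho)$. Case (A) cannot hold for all $m$. For the first $m$ at which it fails, (B) gives $\chi_m=\lambda$ with $\rho'<\lambda/m\le\rho$. Hence $\lambda/m=\rho$.

(ii) We use induction on $m$. Since $\chi_m\le m\rho'$, case (B) is impossible for $W$. By Lemma \ref{lem:transfer} it is also impossible for every hybrid. So (A) holds for all these drivers, with common constants. A walk agrees with a hybrid up to any given time, so it satisfies the same bound.
\end{proof}

Assume now that $\rho>0$. Let $E\subset\R^p$ be the span of the coordinate vectors with $\lambda_j\in\rho\mathbb N$. By the form of the $p_{jl}$, it is invariant under $\bar S^t$. Let $\Pi_m$ be the projection onto the eigenspace of $m\rho$, and let $\Pi_m=0$ if $m\rho$ is not an eigenvalue.

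\begin{lemma}\label{lem:leading}
There is $c>0$, and for each driver a random vector $Z\in E$, such that for all $m\ge0$
\begin{equation}\label{eq:leading}
a_m(t)-\Pi_m\bar S^tZ\lesssim e^{(m\rho-c)t},\qquad Z\lesssim1,
\end{equation}
uniformly in the driver. For $W$, the vector $Z=Z^W$ is not identically zero, and $\Pi_mZ^W$ is a Wiener polynomial of degree at most $m$. For the walk, $Z=Z^\beta$ converges in law to $Z^W$. Every polynomial that vanishes almost surely at $Z^W$ also vanishes almost surely at $Z^\beta$.
\end{lemma}

\begin{proof}
Choose $c\in(0,\min(\gamma,\rho)]$ so that no interval $(m\rho-c,m\rho)$ contains an eigenvalue. For $Z\in E$ put $\bar a_m(t)=\Pi_m\bar S^tZ$. By \eqref{eq:normal}, the map $z\mapsto\sum_m\eta^m\Pi_mz$ commutes with $\bar S^t$ on $E$. Hence $\sum_m\eta^m\bar a_m(t)$ is an orbit in $W^u$, and the $\bar a_m$ satisfy \eqref{eq:rec} with $\bar a_0=0$ and $R_m=0$. Moreover, $\bar a_m(t)-e^{m\rho t}\Pi_mZ$ depends only on the $\Pi_lZ$ with $l<m$.

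The bound \eqref{eq:leading} holds for $m=0$. Suppose that $\Pi_lZ$ has been chosen for $l<m$ so that \eqref{eq:leading} holds for these indices. Set $\Pi_mZ=0$ provisionally, and put $\Delta=a_m-\bar a_m$. Subtracting the two recursions gives $\Delta(t+h)=e^{hA}\Delta(t)+g(t)$. The forcing $g$ consists of three kinds of terms:
\begin{itemize}
\item errors from replacing $a_0(t)$ by $0$, which are $\lesssim e^{(m\rho-\gamma)t}$;
\item errors from replacing $a_l$ by $\bar a_l$ in $Q_m$, which are $\lesssim e^{(m\rho-c)t}$;
\item the term $R_m\lesssim e^{(m-1)\rho t}$.
\end{itemize}
Apply \eqref{eq:voc} with $\alpha=m\rho-c$. The terms with $\lambda>m\rho$ vanish by Lemma \ref{lem:growth}(ii), so only $\lambda=m\rho$ can occur. Taking its coefficient as $\Pi_mZ$ proves \eqref{eq:leading}.

For $W$, this coefficient is an $L^2$ limit of Wiener polynomials of degree at most $m$. If $Z^W$ were zero, \eqref{eq:leading} would contradict Lemma \ref{lem:growth}(i).

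Put $Z(t)=\bar S^{-t}\sum_m\Pi_ma_m(t)$. This is a polynomial in the $a_m(t)$ whose weight is bounded independently of $t$. By \eqref{eq:normal} and \eqref{eq:leading},
\begin{equation}\label{eq:Zt}
Z(t)-Z\lesssim e^{-ct}
\end{equation}
uniformly in the driver. Together with (F2), this shows that $Z^\beta\to Z^W$ in law.

Finally, let $q$ be a polynomial with $q(Z^W)=0$. Then $q(Z(t))\to0$ in $L^2$ for $W$, and hence for every hybrid by Lemma \ref{lem:transfer}. Thus $q(Z)=0$ for every hybrid. By \eqref{eq:Zt}, the vector $Z$ of a hybrid tends to $Z^\beta$ in $L^2$ as the switching time tends to infinity. So $q(Z^\beta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix $M\ge1$ such that, on the event \eqref{eq:good}, each grid step has Lipschitz constant at most $e^{Mh}$. Let $\rho'=\rho$ if $\rho>0$, and let $\rho'>0$ be arbitrary otherwise. For $0<\delta<1/(2\rho')$, let $t_*$ be the last grid time before $(1/\rho'-\delta)L$.

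\emph{Step 1: up to time $t_*$.} Put $\hat Y_t(\eta)=\sum_{m<N}\eta^ma_m(t)$, and let $0<\iota\le\rho'\delta/2$. By Lemma \ref{lem:growth} and (F1), the following holds with probability tending to one at all grid times $t\le t_*$: we have $|a_m(t)|\le\eps^{-\iota}e^{m\rho't}$ for $1\le m<N$, and the $C^N$ norm in (F1) is at most $\eps^{-\iota}$.

The function $\eta\mapsto\Phi_{t,t+h}(\eta,\hat Y_t(\eta))$ has the Taylor polynomial $\hat Y_{t+h}$. On $[0,\eps]$ its $N$-th derivative is $\cO(\eps^{-\iota}(\eps^{-\iota}e^{\rho't})^N)$. So at $\eta=\eps$ it differs from $\hat Y_{t+h}(\eps)$ by $\cO(\eps^{(N-1)\rho'\delta/2})$. Up to time $t_*$ these errors are amplified by at most $\cO(\eps^{-M/\rho'})$, and $M$ does not depend on $N$. For large $N$ we conclude that
\begin{equation}\label{eq:taylor}
|Y^\eps_t-\hat Y_t(\eps)|\le\eps\quad\text{at all grid times }t\le t_* .
\end{equation}
In particular $\sup_{t\le t_*}|Y^\eps_t-S^tx_0|\to0$ in probability. If $\rho=0$, this proves (i).

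\emph{Step 2: after time $t_*$.} Let $\rho>0$ and $\kappa=1/\rho$. Consider the orbit $\bar y(t)=\sum_m\eps^m\Pi_m\bar S^tZ$ in $W^u$. Its coordinates are
\begin{equation}\label{eq:ybar}
\bar y_j(t)=e^{\lambda_j(t-\kappa L)}\sum_lt^lp_{jl}(Z).
\end{equation}
It tends to $0$ in probability, uniformly on $[0,t_*]$. Take $N>\lambda_1/\rho$ and put $c'=\min(c\kappa/3,1/2)$. By \eqref{eq:leading} and \eqref{eq:taylor}, $|Y^\eps_{t_*}-\bar y(t_*)|\le\eps^{c'}$ with probability tending to one.

The exponent $c'$ does not depend on $\delta$, so we may take $\delta<c'/M$. By \eqref{eq:good} and Gronwall's inequality, $Y^\eps_t$ then stays within $\cO(\eps^{c'-M\delta})=o(1)$ of the point $\bar y(t)\in W^u$ for $t_*\le t\le\kappa L+K$. On this interval $S^tx_0\to0$ uniformly. With Step 1, this gives \eqref{eq:path} for $b^\eps=\bar y(\theta)$ and any $\kappa'\ge0$.

\emph{Step 3: the choice of $\kappa'$.} Put
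\[
\kappa'=\max\{l/\lambda_j:\ p_{jl}(Z^W)\not\equiv0\}.
\]
The set is nonempty because $Z^W\not\equiv0$. By Lemma \ref{lem:leading}, the terms with $l>\kappa'\lambda_j$ are absent from \eqref{eq:ybar} for the walk as well. Therefore the coordinates $b^\eps_j=L^{-\kappa'\lambda_j}\sum_l\theta^lp_{jl}(Z)$ converge jointly in law to
\[
b_j=\begin{cases}\kappa^l\,p_{jl}(Z^W)&\text{if }l=\kappa'\lambda_j\text{ is an integer},\\ 0&\text{otherwise.}\end{cases}
\]
These have the stated degrees. At least one is a nonzero Wiener polynomial, so $b\ne O$ almost surely by \eqref{eq:CW}.

The assertions on $\tau^\eps$ follow from (i) or from \eqref{eq:path}, since the orbit of $b$ crosses $\partial G$ transversally. The quantities $\kappa$, $\kappa'$ and $b$ were defined using the driver $W$ alone, which proves the last assertion.
\end{proof}

\section{The escape constant and the worst starting point}

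\begin{theorem}\label{thm:formula}
If the starting curve has $x_0=O$, then the constant of Theorem \ref{thm:limit} is
\[
\kappa=\min_{j\le p}\ \nu_j/\lambda_j ,
\]
with the orders $\nu_j$ taken along this curve.
\end{theorem}

For $j\le p$, let $J_j$ be the ideal of $\cR$ generated by all $D\varphi$, where $D$ is a word and $\varphi$ is a monomial of rate at least $\lambda_j$. Define
\[
\bar\kappa_O=\min\{m/\lambda_j:\ j\le p,\ \eps^m\in J_j\},\qquad\min\emptyset=\infty .
\]

\begin{theorem}\label{thm:worst}
(i) For both models,
\[
\kappa_O\le\liminf_{\eps\to0}\sup_{x\in G}\frac{\E_x\tau^\eps}L\le\limsup_{\eps\to0}\sup_{x\in G}\frac{\E_x\tau^\eps}L\le\bar\kappa_O\le\frac{\lambda_1}{\lambda_p}\,\kappa_O .
\]
One has $\bar\kappa_O=\kappa_O$ if $\lambda_1=\lambda_p$, or if $\alpha\cdot\lambda\ne0$ for every nonzero multi-index $\alpha$. If $\kappa_O<\infty$, then for every $\delta>0$
\begin{equation}\label{eq:tail}
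\sup_{x\in G}\Prob_x\big(\tau^\eps>(\bar\kappa_O+\delta)L\big)\to0 .
\end{equation}

(ii) Consider the diffusion \eqref{eq:sde}, with $F$ and the $\sigma_i$ real analytic near $O$. If $\kappa_O=\infty$, then $\E_{O_\eps}\tau^\eps\ge e^{c/\eps^2}$ for some $c>0$ and all small $\eps$.
\end{theorem}

The proofs rest on an algebraic lemma and on a lemma about linear equations.

\begin{lemma}\label{lem:algebra}
(i) $\kappa_O\le\bar\kappa_O\le\kappa_O\lambda_1/\lambda_p$. If $\alpha\cdot\lambda\ne0$ for all $\alpha\ne0$, then $\bar\kappa_O=\kappa_O$.

(ii) Suppose that an iterated Lie bracket of $\nabla F,\sigma_1,\dots,\sigma_d$, in which the $\sigma$'s occur $m$ times in total, has a nonzero $j$-th component at $O$ for some $j\le p$. Then $\bar\kappa_O\le m/\lambda_j$. A single field $\sigma_i$ counts as a bracket.
\end{lemma}

\begin{proof}
(i) Orders are taken along $O_\eps$. By \eqref{eq:leibniz}, every element of $J_j$ has order at least $\kappa_O\lambda_j$. Since $\nu(\eps^m)=m$, we get $\kappa_O\le\bar\kappa_O$.

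Suppose that $\kappa_O=m/\lambda_j<\infty$ with $m=\nu_j$. Choose a word $D$ such that $\psi(\eps)=(Du_j)(\eps,O_\eps)$ is $\eps^m$ times a unit. The ideal $J_j$ is invariant under $X_0$ and, like every ideal of $\cR$, closed in the $\fm$-adic topology. So it contains the part of $Du_j$ of rate zero. This part is $\psi(\eps)$ plus a series of monomials $\eps^lu^\alpha$ with $\alpha\ne0$ and $\alpha\cdot\lambda=0$.

If there are no such $\alpha$, then $\eps^m\in J_j$ and $\bar\kappa_O\le\kappa_O$. In general each such monomial is divisible by one of $u_1,\dots,u_p$. These belong to $J_p$, and $J_j\subset J_p$. Hence $\eps^m\in J_p$ and $\bar\kappa_O\le m/\lambda_p\le\kappa_O\lambda_1/\lambda_p$.

(ii) Call the bracket $V$. The corresponding bracket of the $X_i$ is a linear combination of words and equals $\pm\eps^m(V+\cO(\eps))$. Applied to $u_j$ it gives $\eps^m$ times a unit.
\end{proof}

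Let $B_0,\dots,B_d$ be linear maps of a finite-dimensional Euclidean space $\cH$. Assume that $B_0$ has real spectrum, and that there are subspaces $\cH=\cH_0\supset\dots\supset\cH_r=0$ with $B_0\cH_l\subset\cH_l$ and $B_i\cH_l\subset\cH_{l+1}$ for $i\ge1$. Let
\begin{equation}\label{eq:linear}
d\Gamma_t=B_0\Gamma_t\,dt+\sum_{i=1}^dB_i\Gamma_t\circ dW^i_t,\qquad\Gamma_0=\mathrm{Id}.
\end{equation}
Call a subspace \emph{invariant} if all the $B_i$ preserve it. For $v\ne0$, let $\Lambda(v)$ be the largest eigenvalue of $B_0$ on the smallest invariant subspace containing $v$.

\begin{lemma}\label{lem:linear}
(i) $\limsup_{t\to\infty}t^{-1}\ln\|\Gamma_tv\|_{L^2}=\Lambda(v)$.

(ii) If $\Lambda(v)\ge\lambda$ for all $v\ne0$ and $\mu<\lambda$, then there is $C$ such that $\E\ln|\Gamma_Kv|\ge\mu K-C$ for all $K\ge0$ and all unit vectors $v$.
\end{lemma}

\begin{proof}
(i) The Duhamel series for $\Gamma_t$ around $e^{tB_0}$ terminates. So the entries of $\Gamma_t$ are Wiener polynomials of degree at most $r$. It also follows that $\Gamma_t\lesssim e^{\Lambda t}$ on an invariant subspace where the largest eigenvalue of $B_0$ is $\Lambda$. This gives the upper bound. On the same subspace $\Gamma_t$ is block triangular with the diagonal blocks of $e^{tB_0}$, so its norm is at least $e^{\Lambda t}$.

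For the lower bound it therefore suffices to show that the subspace $\cH'$ of vectors with growth exponent at most a given number is invariant. Let $v\in\cH'$, and let $v'$ lie in the range of $\Sigma=\E\,\Gamma_tv(\Gamma_tv)^T$. Then $v'v'^T\le C\Sigma$, so $\E|\Gamma_sv'|^2\le C\,\E|\Gamma_{t+s}v|^2$ for all $s$. Thus $v'\in\cH'$, which means that $\Gamma_tv\in\cH'$ almost surely. The martingale part of this process at $t=0$ gives $B_iv\in\cH'$ for $i\ge1$. Its drift gives $(B_0+\frac12\sum_{i\ge1} B_i^2)v\in\cH'$, and hence $B_0v\in\cH'$.

(ii) By (i) and compactness of the unit sphere, there are $K_1$ and a measurable function $t(v)\in[1,K_1]$ such that $\E|\Gamma_{t(v)}v|^2\ge e^{2\mu t(v)}|v|^2$. For a unit vector $v$ define stopping times by $s_0=0$ and $s_{k+1}=s_k+t(\Gamma_{s_k}v)$. Then $e^{-2\mu s_k}|\Gamma_{s_k}v|^2$ is a submartingale. Stop it at the first $s_k\ge K$, which is at most $K+K_1$. This gives
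\[
1\le e^{-2\mu K}\,\E|\Gamma_Kv|^2\cdot\E\sup_{t\le K_1}e^{-2\mu t}\|\Gamma_t\|^2 .
\]
Now apply \eqref{eq:CW} to $|\Gamma_Kv|^2$, whose degree is at most $2r$ for every $K$.
\end{proof}

The lemma applies to our problem as follows. Since $\Phi_{0,t}(0,O)=O$, the substitution $\varphi\mapsto\varphi(\eta,\Phi_{0,t}(\eta,y))$ defines a linear map $U_t$ of $\cR_N$, where we identify the formal variable with $\eta$. By the chain rule,
\[
dU_t=U_tX_0\,dt+\sum_iU_tX_i\circ dw^i .
\]
Let $I\subset\cR_N$ be a subspace preserved by all the $X_i$. Then $U_t$ preserves $I$. Its transpose $\Gamma_t$ on $\cH=I^*$ solves \eqref{eq:linear}, driven by $w$, with $B_i$ the transpose of $X_i$. The annihilators of the subspaces $I\cap\eps^l\cR_N$ form the required flag, because $X_i$ is divisible by $\eps$ for $i\ge1$. The generalized eigenspaces of $X_0$ are spanned by monomials. Hence $\Lambda(v)$ is the largest rate of a generalized eigenvector $\varphi\in I$ such that $v(D\varphi)\ne0$ for some word $D$.

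\begin{proof}[Proof of Theorem \ref{thm:formula}]
Let $1\le m<N$ and $I=\cR_N$. Let $v_m(\varphi)$ be the coefficient of $\eps^m$ in $\varphi(\eps,x_\eps)$. Then $(\Gamma_tv_m)(\varphi)$ is the coefficient of $\eta^m$ in $\varphi(\eta,\Phi_{0,t}(\eta,x_\eta))$. This is a fixed polynomial of weight at most $m$ in the $a_l(t)$. When $\varphi$ is a coordinate, it is a component of $a_m(t)$. Lemmas \ref{lem:growth}(ii) and \ref{lem:linear}(i) therefore give $\chi_m\le\Lambda(v_m)\le m\rho$. Also $\Lambda(v_m)\ge0$, since $v_m(\eps^m)=1$. Consequently
\[
\rho=\sup_m\Lambda(v_m)/m .
\]

Put $\rho_0=\max_{j\le p}\lambda_j/\nu_j$. If $v_m(D\varphi)\ne0$ for a monomial $\varphi=\eps^lu^\alpha$, then $m\ge\nu(\varphi)\ge\sum_{j\le p}\alpha_j\nu_j$ by \eqref{eq:leibniz}. So the rate of $\varphi$ is at most $m\rho_0$, and $\rho\le\rho_0$. Conversely, if $m=\nu_j<\infty$, then $v_m(Du_j)\ne0$ for some word $D$, and $\Lambda(v_m)\ge\lambda_j$. Thus $\rho=\rho_0$.
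\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
(i) The first inequality follows from Theorems \ref{thm:limit} and \ref{thm:formula} for the starting curve $O_\eps$. The relations between $\kappa_O$ and $\bar\kappa_O$ are Lemma \ref{lem:algebra}(i). The upper bound on the mean follows from \eqref{eq:tail} by the Markov property. It remains to prove \eqref{eq:tail}.

Write $\bar\kappa_O=m/\lambda_j$ with $\eps^m\in J_j$, and put $t_1=(\bar\kappa_O+3\delta)L$. Let $\mathcal S$ be the event that \eqref{eq:good} holds up to time $t_1$ and that the solution $Y$ of \eqref{eq:common}, with $\eta=\eps$, stays in the doubled ball $2G$ up to that time. It suffices to show that $\Prob_x(\mathcal S)\to0$ uniformly in $x$.

\emph{Step 1: a surviving path is close to $O$.} By hyperbolicity there is $K_0$ such that $\max(|S^{K_0}y|,|S^{-K_0}y|)\ge2|y|$ on $2G$, provided $G$ is small. On $\mathcal S$, for $K_0\le t\le t_1-K_0$, it follows that
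\[
|Y_t|\le\tfrac12\max(|Y_{t-K_0}|,|Y_{t+K_0}|)+C\eps^{1/2}.
\]
Iterating, we find $\delta'\in(0,1)$ such that, on $\mathcal S$,
\begin{equation}\label{eq:close}
|Y_t|\le\eps^{\delta'}\qquad\text{for }\delta L\le t\le t_1-\delta L .
\end{equation}

\emph{Step 2: an observable bounded from below.} Fix $N$ with $N\delta'\ge m+1$. Let $I\subset\cR_N$ be the linear span of the $D\varphi$, where $D$ is a word and $\varphi$ is a monomial of rate at least $\lambda_j$. By construction, every nonzero $v\in I^*$ has $\Lambda(v)\ge\lambda_j$.

Represent the elements of $I$ by polynomials in $(\eps,y)$ of degree less than $N$. Let $e(y)\in I^*$ be evaluation at the point $(\eps,y)$. Modulo $\fm^N$, the element $\eps^m$ is a finite combination of elements of $I$ with polynomial coefficients. Hence $\eps^m\le C|e(y)|+C(\eps+|y|)^N$, and for small $\eps$
\begin{equation}\label{eq:lower}
c\,\eps^m\le|e(y)|\le C\qquad\text{whenever }|y|\le\eps^{\delta'} .
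\end{equation}

\emph{Step 3: the observable grows.} Choose $\lambda'<\lambda_j$ with $\lambda'(\bar\kappa_O+\delta)>m$. By Lemma \ref{lem:linear}(ii) we can fix $K$ such that
\begin{equation}\label{eq:block}
\inf_{|v|=1}\E\ln\big(|\Gamma_Kv|/2\big)>\lambda'K .
\end{equation}
The matrix $\Gamma_K$ has bounded moments by (F1). So does its inverse, because its determinant is deterministic. Together with (F2), this shows that \eqref{eq:block} also holds for the walk when $\beta$ is small and $K$ is rounded up to a multiple of $\beta$.

Let $s_0<\dots<s_q$ be the multiples of $K$ in the time interval of \eqref{eq:close}. Put $e_k=e(Y_{s_k})$, and let $\Gamma^{(k)}$ be the copy of $\Gamma_K$ belonging to $[s_k,s_{k+1}]$. On $\mathcal S$, Taylor's formula at $(0,O)$ and \eqref{eq:lower} give
\[
|e_{k+1}-\Gamma^{(k)}e_k|\le\Xi_k\,(\eps+|Y_{s_k}|)^N\le C\,\Xi_k\,\eps\,|e_k| ,
\]
where the $\Xi_k$ have bounded moments by (F1). Since $q=\cO(L)$, with probability tending to one we have $C\Xi_k\eps\|(\Gamma^{(k)})^{-1}\|\le1/2$ for all $k$. On this event and $\mathcal S$,
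\[
\ln|e_q|\ge\ln|e_0|+\sum_{k<q}\ln\big(|\Gamma^{(k)}v_k|/2\big),\qquad v_k=e_k/|e_k| .
\]

Let $v_k$ be a fixed unit vector when $e_k=0$, so that the sum is defined on the whole probability space. Its terms have bounded second moments. By \eqref{eq:block}, their conditional means given the past are at least $\lambda'K$. By Chebyshev's inequality for martingales, the sum is at least $\lambda'(\bar\kappa_O+\delta)L-o(L)$ with probability tending to one, uniformly in $x$. But on $\mathcal S$, \eqref{eq:lower} gives $\ln|e_q|-\ln|e_0|\le mL+C$. Hence $\Prob_x(\mathcal S)\to0$ uniformly in $x$.

\medskip
(ii) The local stable manifold of $O_\eps$ for the field $X_0$ is a graph over the stable coordinates. Write its equation as $\psi(\eps,y)=0$, with $\psi$ analytic in both variables. The formal graph $u_1=\dots=u_p=0$ is invariant under $X_0$, since every monomial of positive rate vanishes on it. An invariant formal graph with this tangent space is unique, because no monomial in $\eps$ and the stable coordinates has positive rate. So the components of $\psi$ lie in the ideal $(u_1,\dots,u_p)$.

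Since $\kappa_O=\infty$, \eqref{eq:leibniz} shows that $(D\psi)(\eps,O_\eps)$ vanishes to infinite order for every word $D$. By analyticity it vanishes identically. For fixed small $\eps$, let $\mathcal Z\ni O_\eps$ be the set of common zeros in $G$ of all the $D\psi$. Follow an integral curve of a constant linear combination of the $X_i$, starting in $\mathcal Z$. Along it each $D\psi$ is analytic in time, and all its derivatives vanish initially. So solutions driven by piecewise linear paths stay in $\mathcal Z$ until they leave $G$. By the support theorem, so does the diffusion.

On $\{\psi=0\}\cap G$ we have $(y-O_\eps)\cdot X_0\le-c|y-O_\eps|^2$. Let $\Psi=\exp(c_1|y-O_\eps|^2/\eps^2)$ with $c_1>0$ small. On this set the generator applied to $\Psi$ is at most
\[
\big(C-c_2|y-O_\eps|^2/\eps^2\big)\Psi\le C' .
\]
Dynkin's formula gives $\min_{\partial G}\Psi\le1+C'\E_{O_\eps}\tau^\eps$, which proves the claim.
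\end{proof}

\section{Examples, and the limits of the diffusion approximation}

In the examples we specify the functions near the origin and extend them in any admissible way. The process starts at the origin.

\paragraph{Noise along the stable direction only.} Let $F=-\frac12y_1^2+\frac12y_2^2-y_1y_2^2$, and take \eqref{eq:sde} with the single field $\sigma_1=(0,1)$. Then $u_1=y_1+y_2^2/3$ modulo $\fm^3$. Hence $\nu_1=2$ and $\kappa=2$. We have $a_1=(0,U)$, where $dU=-U\,dt+dW$ and $U_0=0$. The first component of $a_2$ solves $\dot a=a+U^2$. So $b=\int_0^\infty e^{-t}U_t^2\,dt>0$, and in the limit the process always leaves on the same side.

\paragraph{A correction of order $\ln L$.} Let $F=-\frac12y_1^2-y_2^2-y_1^2y_2+\frac12y_3^2$ and $\sigma_1=(1,0,0)$. Here $\nu=1$ for the eigenvalue $1$ and $\nu\ge2$ for the eigenvalue $2$, so $\kappa=1$. The normal form is $\bar S^tz=(e^tz_1,e^{2t}(z_2+tz_1^2))$, and $Z_1=\int_0^\infty e^{-t}dW_t$. Thus $\theta=L-\frac12\ln L$ and $b=(0,Z_1^2)$.

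\begin{theorem}\label{thm:compare}
(i) For a start at a saddle, SGD and its diffusion approximation \eqref{eq:sde} have the same value of $\min(\kappa,3/\lambda_1)$.

(ii) There are a function $F$ on $\R^3$, a saddle $O$ with $\lambda_1=1$, and two representations of $F$ as an average of four losses, with the same gradient covariance at every point, for which the following holds. Started at $O$, the first instance of SGD has $\kappa=3$, the second has $\kappa=4$, and their common diffusion approximation has $\E\tau^\eps\ge e^{c/\eps^2}$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:modified}, the fields $X_0$ of the two models differ by $\frac12\eps^2\nabla^2F\nabla F+\cO(\eps^4)$. The other fields differ by $\cO(\eps^3)$. These differences lie in $\fm^3$, so the two families act identically on $\cR_3$. The numbers $\min(\nu_j,3)$ therefore agree. By Theorem \ref{thm:formula}, $\min(\kappa,3/\lambda_1)=\min_{j\le p}\min(\nu_j,3)/\lambda_j$.

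(ii) Consider the helicoid $(r,s)\mapsto(r\cos s,r\sin s,s)$, with unit normal $(\sin s,-\cos s,r)/\sqrt{1+r^2}$. Near the origin, use as coordinates the parameters $(r,s)$ of the nearest point on the helicoid and the signed distance $z$. Then $\nabla z$ is a unit vector orthogonal to $\nabla r$ and $\nabla s$. On the helicoid the metric is $dr^2+(1+r^2)ds^2$, and
\begin{equation}\label{eq:second}
\nabla^2z=2(1+r^2)^{-1/2}\,dr\,ds .
\end{equation}
Put
\[
F=\tfrac12(r^2+s^2-z^2),\qquad f_\zeta=F+\zeta_1r+\zeta_2s .
\]
In the first representation $\zeta$ runs over $(\pm1,\pm1)$. In the second it runs over $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. In both, $\zeta$ is centred with identity covariance. So both diffusion approximations have the law of \eqref{eq:sde} with the fields $\nabla r$ and $\nabla s$.

For this diffusion It\^o's formula gives
\[
dz=z\,dt+\tfrac12\eps^2\big(\nabla^2z(\nabla r,\nabla r)+\nabla^2z(\nabla s,\nabla s)\big)dt .
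\]
The bracket vanishes at $z=0$ by \eqref{eq:second}. So the diffusion stays on the helicoid until it leaves $G$. There $y\cdot\nabla F\ge c|y|^2$, and the last step in the proof of Theorem \ref{thm:worst} gives $\E\tau^\eps\ge e^{c/\eps^2}$.

For SGD put $V=-\nabla f_\zeta$. Then $Vz=z$, so $((V\cdot\nabla)V)z=z-\nabla^2z(V,V)$. By \eqref{eq:modified} and \eqref{eq:second},
\[
g_\zeta z=z+\eps^2(1+r^2)^{-3/2}(r+\zeta_1)(s+\zeta_2)+\cO(\eps^2z)+\cO(\eps^4).
\]
Give $\eps,r,s$ degree $1$ and give $z$ degree $m$, where $m=3$ in the first representation and $m=4$ in the second. The formula shows that neither $X_0$ nor the fields $X_\zeta=\frac\eps2(g_\zeta-X_0)$ lower degrees. For $m=4$ this uses $\zeta_1\zeta_2=0$. Hence the spectral component $u$ of $z$ for the eigenvalue $1$ has only terms of degree at least $m$, and $\nu(u)\ge m$.

We now compute modulo terms of degree greater than $m$. In the first representation, $u=z$ and $X_\zeta u=\frac12\eps^3\zeta_1\zeta_2$. So $\nu(u)=3$.

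In the second, $X_0z=z+\eps^2rs+c_0\eps^4$ for a constant $c_0$, and $X_0(\eps^2rs)=-2\eps^2rs$. Therefore
\[
u=z+\tfrac13\eps^2rs+c_0\eps^4,\qquad X_\zeta u=\tfrac13\eps^3(r\zeta_2+s\zeta_1),\qquad X_{\zeta'}X_\zeta u=-\tfrac16\eps^4(\zeta_1'\zeta_2+\zeta_2'\zeta_1).
\]
Taking $\zeta$ and $\zeta'$ on different axes gives $\nu(u)=4$. Theorem \ref{thm:formula} completes the proof.
\end{proof}

\section{The general case: finitely many saddles}

We return to the stopping time \eqref{eq:T}. Let $O_1,\dots,O_k$ be the saddles in $\{F<H\}$. We assume nothing about their critical values or about the orbits that connect them. Suprema over $x$ are taken over $\{F<H\}$.

\begin{theorem}\label{thm:global}
Let $F$ be a smooth Morse function with compact sublevel sets, and let $Y^\eps$ be given by \eqref{eq:sde} or \eqref{eq:sgd} with smooth coefficients. Then
\[
\max_{i\le k}\kappa_{O_i}\le\liminf_{\eps\to0}\sup_x\frac{\E_xT^\eps}{\ln\eps^{-1}}\le\limsup_{\eps\to0}\sup_x\frac{\E_xT^\eps}{\ln\eps^{-1}}\le\sum_{i=1}^k\bar\kappa_{O_i}.
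\]
In particular, $\sup_x\E_xT^\eps=\cO(\ln\eps^{-1})$ if and only if $\kappa_{O_i}<\infty$ for every $i$. In that case $\Prob_x(Y^\eps_{T^\eps}\in\cM)\to1$ for every fixed $x$ with $F(x)<H$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorems \ref{thm:limit} and \ref{thm:formula} by starting at a shifted saddle. By Lemma \ref{lem:algebra}, $\kappa_{O_i}$ is finite exactly when $\bar\kappa_{O_i}$ is. So we may assume that $\Sigma=\sum_i\bar\kappa_{O_i}<\infty$.

We work on the event \eqref{eq:good} with $C=\Sigma+1$. Summing over the $\cO(L)$ grid intervals gives
\begin{equation}\label{eq:energy}
F(Y^\eps_s)-F(Y^\eps_t)=\int_s^t|\nabla F(Y^\eps_r)|^2dr+\cO(\eps^{1/2}L),\qquad s\le t\le T^\eps\wedge CL .
\end{equation}

Choose disjoint small balls $G_i$ around the saddles as in Section 3. Crossing the shell between $\frac12G_i$ and $\partial G_i$ takes a time bounded from below, and $|\nabla F|$ is bounded from below there. So a crossing contributes at least some $2c_1>0$ to the integral in \eqref{eq:energy}. Choose concentric balls $U_i\subset\frac12G_i$ on which $F$ oscillates by less than $c_1$. By \eqref{eq:energy}, a path that visits $U_i$ and then leaves $G_i$ cannot return to $U_i$ before time $T^\eps\wedge CL$.

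Apply the strong Markov property at the first visit to $U_i$, and then \eqref{eq:tail}. The time spent in $U_i$ before $T^\eps\wedge CL$ is at most $(\bar\kappa_{O_i}+\delta)L$, with probability tending to one uniformly in $x$. On the rest of $\{F\le H\}\setminus\cM$ the gradient is bounded from below. By \eqref{eq:energy}, the time spent there is bounded by a constant. Hence, for small $\delta$,
\[
\sup_x\Prob_x\big(T^\eps>(\Sigma+(k+1)\delta)L\big)\to0 .
\]
The Markov property turns this into the upper bound on the mean. Finally, \eqref{eq:energy} gives $F(Y^\eps_{T^\eps})\le F(x)+o(1)<H$ with probability tending to one, which proves the last assertion.
\end{proof}

Suppose that at each saddle some $\sigma_i$ has a nonzero component in the eigenspace of $\lambda_1$. Then Lemma \ref{lem:algebra}(ii) gives $\bar\kappa_O=1/\lambda_1$. So for smooth coefficients we recover the constant $k/\gamma_1$ of \cite{YHL}, without ellipticity and without linearization. Since $L=\frac12\ln\beta^{-1}$, the theorem has the following consequence for the algorithm itself.

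\begin{corollary}
Let $f_1,\dots,f_d$ be smooth losses whose average $F$ is a Morse function with compact sublevel sets. Let $N^\beta$ be the number of steps that \eqref{eq:sgd} takes to enter $\cM$ or leave $\{F<H\}$. Then $\sup_x\E_xN^\beta=\cO(\beta^{-1}\ln\beta^{-1})$ if and only if $\kappa_{O_i}<\infty$ for every $i$, these constants being computed from the fields \eqref{eq:modified}. In that case
\[
\limsup_{\beta\to0}\ \sup_x\frac{\E_xN^\beta}{\beta^{-1}\ln\beta^{-1}}\le\frac12\sum_{i=1}^k\bar\kappa_{O_i}.
\]
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AB} S.~A. Almada Monter and Y.~Bakhtin. Normal forms approach to diffusion near hyperbolic equilibria. \emph{Nonlinearity}, 24:1883--1907, 2011.

\bibitem{B08} Y.~Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. \emph{Stochastic Process. Appl.}, 118:839--851, 2008.

\bibitem{B11} Y.~Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields}, 150:1--42, 2011.

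\bibitem{BP} Y.~Bakhtin and Z.~Pajor-Gyulai. Scaling limit for escapes from unstable equilibria in the vanishing noise limit: nontrivial Jordan block case. arXiv:1708.00558.

\bibitem{BBCL} J.~Bedrossian, A.~Blumenthal, K.~Callis, and K.~Liss. Existence of stationary measures for partially damped SDEs with generic, Euler-type nonlinearities. arXiv:2407.16592.

\bibitem{Bel} A.~Bella\"{\i}che. The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, pages 1--78. Birkh\"auser, 1996.

\bibitem{BD} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32:395--427, 1996.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{Chen} K.-T. Chen. Equivalence and decomposition of vector fields about an elementary critical point. \emph{Amer. J. Math.}, 85:693--722, 1963.

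\bibitem{DKLH} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018. arXiv:1803.05999.

\bibitem{Day} M.~V. Day. On the exit law from saddle points. \emph{Stochastic Process. Appl.}, 60:287--311, 1995.

\bibitem{FW} M.~Freidlin and A.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Second edition, Springer, 1998.

\bibitem{FK} H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.}, 46:12--32, 1983.

\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Second edition, Springer, 2006.

\bibitem{HLLL} W.~Hu, C.~J. Li, L.~Li, and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. \emph{Ann. Math. Sci. Appl.}, 4:3--32, 2019.

\bibitem{Kifer} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40:74--96, 1981.

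\bibitem{Kun} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{LTE} Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, pages 2101--2110, 2017.

\bibitem{Pem} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18:698--712, 1990.

\bibitem{SDBD} S.~L. Smith, B.~Dherin, D.~G.~T. Barrett, and S.~De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~III, pages 333--359, 1972.

\bibitem{SVbook} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

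\bibitem{YHL} J.~Yang, W.~Hu, and C.~J. Li. On the fast convergence of random perturbations of the gradient flow. arXiv:1706.00837.

\end{thebibliography}

\end{document}
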